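# The Price of Revealed Randomness in Interactive Protocols: A Tight Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much extra information two communicating parties disclose when their random coins must be made public. Braverman and Garg proved that one message carrying $I$ bits of information incurs an overhead of $\log I\pm O(1)$ in the worst case. They asked whether three rounds can incur $3\log I$, and whether a zero-error gap of $\log I$ occurs for a Boolean function. We answer both questions affirmatively. For every $r$ and every $I\ge100r$, the worst-case overhead for $r$-round protocols is $r\log(I/r)\pm O(r)$. The lower bound holds for independent inputs and against simulations with any number of rounds. We also give product distributions on which the zero-error information complexity of set disjointness is at most $I$ with private coins and at least $(1+c)I$ without them, where $c>0$ is absolute and $I$ is arbitrarily large. As in the separation–utility analysis of fair prediction, revealed randomization only convexifies the deterministic attainable region, so it suffices to find an affine inequality that deterministic protocols satisfy and a private-coin protocol violates.

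## 1 Introduction

The information cost of a protocol measures what its two participants learn about each other's inputs. It characterizes amortized communication and underlies direct-sum theorems [2, 6]. Unlike communication, it can increase when private coins are made public, because those coins help conceal the inputs. Bounding this increase is the *reverse Newman problem* of Brody et al. [7].

This paper concerns the **bounded-round** problem. Braverman and Garg [4] simulate one message of cost $I$ using public coins at cost $I+\log(I+1)+O(1)$, and show that this is optimal. Applied in each of $r$ rounds, their result gives
$$
I+r\log(I/r+1)+O(r).
$$
Running their example once in each direction forces two logarithms. They left open whether a third round can force a third logarithm, and whether the gap occurs for zero-error computation of a Boolean function.

**Revealed randomization and separation.** Xu [1] studies predictors whose output includes their random seed. The attainable region of such predictors is, up to closure, the convex hull of the deterministic region [1, Theorem 2.2]. Their failure to satisfy the fairness criterion of separation is measured by conditional mutual information.

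A public-coin protocol is a predictor of this kind. Let $U$ consist of its coins and transcript, let $Z$ be a pair of independent inputs, and suppose that $U$ determines an exact copy $M$ of a private-coin transcript. Then
$$
\underbrace{I(U;Z)}_{\text{public-coin cost}}=\underbrace{I(M;Z)}_{\text{private-coin cost}}+\underbrace{I(U;Z\mid M)}_{\text{separation violation}}. \tag{1}
$$
Thus the reverse Newman overhead is a separation violation with target $M$ and sensitive attribute $Z$. We bound it by introducing a utility coordinate and studying the deterministic frontier.

**The obstacle at three rounds.** Independent repetitions of a one-message example never give more than two logarithms. Each player can merge all of her messages and pay once. We therefore make each message select the data relevant to the next. The main task is to show that no deterministic protocol can merge these choices, with a loss of only $O(1)$ bits per round.

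### 1.1 Related Works

**One-message simulation.** The logarithmic overhead appears in Harsha et al. [9], Braverman and Garg [4], and the strong functional representation lemma of Li and El Gamal [12]. The lower bounds in [4, 12] spread the information density over many scales. We use that device at every vertex of a tree. The principle that information about a vertex is mostly wasted until its address is known comes from pointer chasing [13].

**Many-round upper bounds.** Kozachinskiy [10] removes private coins from a protocol of length $C$ at cost $O(\sqrt{IC})$. At constant error, Sherstov [15] compresses protocols on independent inputs to $O(I\log^2I)$ bits, and a recent preprint [16] obtains roughly $I\log r$ bits in general. These bounds do not determine the additive overhead.

**Known gaps.** Private coins save a bounded amount of information in the zero-error computation of AND [5]. Bauer, Moran and Yehudayoff [3] derive an exponential gap from a protocol of Ganor, Kol and Raz. The protocols in that line of work [8, 14] make errors, use correlated inputs, and have far more rounds than bits of information. They do not answer the two questions above. Our use of Shearer's inequality on hidden sets of leaves follows [8, 14].

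### 1.2 Contributions

To our knowledge, the results below are the first answers to the questions of [4].

- **A deterministic frontier.** We prove an affine inequality between information, utility and error for a path-finding problem (Theorem 2.5). It holds for any number of rounds.
- **The exact price up to $O(1)$ per round.** The overhead is $r\log(I/r)\pm O(r)$ whenever $I\ge100r$ (Theorem 2.6). The upper bound is known, and the matching lower bound is new for $r\ge3$.
- **A linear gap for a total Boolean function.** Revealing the coins can increase the zero-error information complexity of set disjointness by a constant factor, at arbitrarily large cost (Theorem 3.2). A partial Boolean function attains the optimal one-message gap (Proposition 3.3).

## 2 Methods: A Deterministic Frontier for Protocols

**Section 2.1** defines the path problem and its attainable region. **Section 2.2** bounds the deterministic frontier. **Section 2.3** deduces the price of revealing the coins.

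**Setting and notation.** Logarithms are in base two, and $\mathrm{KL}$ denotes relative entropy. Alice holds $X$ and Bob holds $Y$, both with finite ranges. A protocol with public coins $R$ and transcript $\Pi$ has *cost*
$$
I(\Pi;X\mid Y,R)+I(\Pi;Y\mid X,R).
$$
A round is one message from a finite alphabet. A *public-coin protocol* has no private coins, so each value of $R$ specifies a finite deterministic protocol. For independent inputs the cost equals $I(\Pi;X,Y\mid R)$ [2]. For a public-coin protocol on independent inputs it therefore equals $H(\Pi\mid R)$.

Let $M$ be the transcript of a protocol $\pi$, including any public coins. Another protocol *$\varepsilon$-simulates* $\pi$ if its public coins and transcript determine an $M'$ for which $(X,Y,M')$ is within total variation $\varepsilon$ of $(X,Y,M)$. The simulation is *exact* if $\varepsilon=0$.

### 2.1 The Open-Path Problem

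Fix integers $r,N\ge1$ and $m\ge n\ge64$. Define a distribution $\nu$ on pairs $(K,S)$ as follows. Choose $K$ uniformly from $\{m+1,\dots,m+n\}$. Then put each element of $[N]$ into $S$ independently with probability $2^{-K}$. Write $\kappa=\mathbb EK$, and note that $K+\log n\le3m$.

Consider the complete $N$-ary tree of depth $r$. Each internal vertex $v$ receives an independent sample $D_v=(K_v,S_v)$ from $\nu$. Alice holds the samples at even depths and Bob holds those at odd depths. The $j$th child of $v$ is *open* if $j\in S_v$. A path from the root is open if all its non-root vertices are open.

A protocol outputs a path $M=(M_1,\dots,M_r)$ determined by its transcript and public coins. Let $V_t=(M_1,\dots,M_t)$, so that $V_0$ is the root. We record three coordinates: the cost $h$, and
$$
u=\mathbb E\sum_{t=1}^rK_{V_{t-1}},\qquad \delta=\mathbb E\,\#\{t\in[r]:V_t\text{ is not open}\}.
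$$
The utility $u$ measures the sparsity of the sets through which the path passes.

Let $\pi^\star$ be the following $r$-round protocol. The holder of the current vertex privately chooses a uniformly random open child and announces it. If there is none, she announces a uniformly random child.

**Proposition 2.1 (The private-coin point).** *The protocol $\pi^\star$ satisfies*
$$
h\le r(\kappa+1),\qquad u=r\kappa,\qquad \delta\le r\exp(-N2^{-m-n}).
$$

The proof is in Appendix A.2. Public coins can only mix deterministic points.

**Proposition 2.2 (Revealed randomization preserves affine bounds).** *An affine inequality in $(h,u,\delta)$ that holds for all deterministic protocols holds for all public-coin protocols.*

Indeed, each coordinate is the average of its values with $R$ fixed. This is the averaging identity behind [1, Theorem 2.2]. For information cost it is also standard [17, Section 2.3].

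### 2.2 Bounding the Deterministic Frontier

The first ingredient says that naming an element of a fresh set $S$ takes about $K+\log n$ bits, whichever code is used.

**Lemma 2.3 (One-step coding bound).** *Let $K$ be an integer random variable and $S$ a random subset of a finite set. Suppose that $\mathbb P(K=k,\ j\in S)\le2^{-k}/n$ for all $k,j$. For a probability vector $q$, define*
$$
\varphi_q(K,S)=\max\Bigl\{0,\ \max_{j\in S}\bigl(K+\log n+\log q(j)\bigr)\Bigr\},
$$
*with $\max\emptyset=-\infty$. Then $\mathbb E\,2^{\varphi_q/2}\le3$, and consequently $\mathbb E\varphi_q\le4$.*

The proof is in Appendix A.3. We cannot apply this lemma directly along the output path. A protocol may choose a vertex after discussing its data, so those data need not have law $\nu$.

To control this effect, fix a deterministic protocol and put $\theta=m^{-3}$. Call a non-root vertex $w$ **exposed** if it is open and some prefix $z$ of the realized transcript satisfies
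$$
\mathbb P(w\text{ is open}\mid z)\ge\theta.
$$
Let $\mathcal A$ be the random set of exposed vertices. Write $w^-$ for the parent of $w$. For internal $w$, let $\nu_w$ be the law of $D_w$ given $w\in\mathcal A$, with $\nu_w=\nu$ if this event is null.

**Lemma 2.4 (Exposed vertices are few and nearly fresh).** *Every deterministic protocol satisfies*
$$
\mathbb E\sum_{w\in\mathcal A}\bigl(K_{w^-}-\log(e/\theta)\bigr)\le h,
\qquad\text{and hence}\qquad \mathbb E|\mathcal A|\le\frac{2h}m, \tag{2}
$$
$$
\sum_{w\text{ internal, non-root}}\mathbb P(w\in\mathcal A)\,\mathrm{KL}(\nu_w\|\nu)\le\theta h, \tag{3}
$$
$$
\mathbb E\,\#\{t\in[r]:V_t\notin\mathcal A\}\le\delta+r\theta. \tag{4}
$$

The proof is in Appendix A.4. Inequality (3) is where the alternation of players matters. One player knows whether $w$ is open, while the other holds its data. Anything disclosed about those data before exposure is discounted by a factor of $\theta$.

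**Theorem 2.5 (Frontier inequality).** *Every public-coin protocol for the open-path problem, with any number of rounds, satisfies*
$$
h\ \ge\ u+r\log n-5r-\frac{9h}{m}-6m\delta. \tag{5}
$$

The proof is in Appendix A.5. For large $N$, the point in Proposition 2.1 violates (5) by $r\log n-O(r)$.

### 2.3 How Much Does Revealing the Coins Cost?

**Theorem 2.6 (Tight bounded-round reverse Newman theorem).** *Let $r\ge1$ and $I\ge100r$.*

1. *On any input distribution, every $r$-round protocol of cost at most $I$ has an exact $r$-round public-coin simulation of cost at most*
$$
I+r\log(I/r)+3r.
$$
2. *There is an $r$-round protocol on independent inputs, of cost at most $I$, whose public-coin $(r/I)$-simulations all have cost at least*
$$
I+r\log(I/r)-49r,
$$
*however many rounds they use.*

The proof is in Appendix A.6. Up to the constant, part 1 follows from [4], and we include a proof for completeness. Part 2 with $r=3$ answers the three-round question.

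By (1), every exact public-coin simulation of this protocol has separation violation at least $r\log(I/r)-49r$. A single party holding both inputs could achieve $\log I+O(1)$. The remaining logarithms are therefore caused by the division of the input between two players.

Part 2 also bounds the expected communication of any simulation. Making its private coins public leaves the communication unchanged, and expected length is at least $H(\Pi\mid R)$.

## 3 From Simulation to Computation

### 3.1 Finding Any Open Path

A simulation must reproduce the utility of $\pi^\star$. A protocol that only needs some open path may instead look for vertices with small $K_v$. Each additional candidate costs about $m$ bits and saves at most $n$ bits. Taking $m$ slightly larger than $n$ controls this saving.

**Theorem 3.1 (Search lower bound).** *Let $n\ge64$ and $m=\lceil n\log n\rceil$. Every public-coin protocol that outputs an open path with probability at least $1-1/m$ has cost at least*
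$$
r(\kappa+\log n-58).
$$

The proof is in Appendix B.1. For large $N$, private coins solve the same problem at cost at most $r(\kappa+1)$.

### 3.2 Zero-Error Boolean Functions

In set disjointness, the players hold subsets of a finite universe and decide whether they intersect. A *zero-error* protocol announces the correct answer on every input.

**Theorem 3.2 (A linear gap for set disjointness).** *There is an absolute constant $c>0$ such that, for arbitrarily large $I$, some product distribution on pairs of sets has the following properties.*

1. *A zero-error private-coin protocol for disjointness has cost at most $I$.*
2. *Every zero-error public-coin protocol for disjointness has cost at least $(1+c)I$.*

The proof is in Appendix B.2. It turns open paths into witnesses of intersection and shows that a protocol certifying an intersection can find such a path at little extra cost. The resulting $c$ is very small, and we have not optimized it.

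The Boolean question can also be posed for a single message. There the optimal gap is attained by a partial function.

**Proposition 3.3 (One-message gap).** *For arbitrarily large $I$, there are a partial Boolean function and a distribution on its domain such that Bob can compute the function without error from one private-coin message of cost at most $I$. Every public-coin message with this property costs at least $I+\log I-6$.*

The proof is in Appendix B.3.

## 4 Conclusion

When a protocol carries at least a large constant amount of information per round, revealing its coins costs one logarithm per round in the worst case. Extra interaction does not reduce this price. Accumulated over many rounds, the same effect gives a constant-factor gap for zero-error set disjointness.

**Open challenges.** *Little information per round:* Theorem 2.6 does not determine the price of exact simulation when $I$ is much smaller than $r$. *Boolean functions with error:* our reduction from disjointness uses zero error, and we do not know whether a Boolean function on independent inputs has a similar gap at fixed positive error.

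## A Appendix to Section 2

### A.1 Standard Facts

The inputs that reach a given transcript prefix of a deterministic protocol form a product set. Independent inputs therefore remain independent given that prefix. A bit sent by one player leaves the conditional law of the other player's input unchanged.

We also use four inequalities.

- **(F1)** If the variables $W_i$ are independent, then $\sum_iI(\Pi;W_i)\le I(\Pi;(W_i)_i)\le H(\Pi)$.
- **(F2)** If an event has probability $p$ under $P$ and at most $q$ under $Q$, then $\mathrm{KL}(P\|Q)\ge p\log\frac p{eq}$.
- **(F3)** For any function $g$, we have $\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q2^g$.
- **(F4)** Let $Q$ be a product law, and let a random set $T$ contain each coordinate with probability at most $\gamma$. For any fixed law $P$, the marginals satisfy $\mathbb E_T\,\mathrm{KL}(P_T\|Q_T)\le\gamma\,\mathrm{KL}(P\|Q)$.

The last is Shearer's inequality for relative entropy. It follows by averaging the bound $\mathrm{KL}(P_T\|Q_T)\le\sum_{i\in T}\mathbb E_P\,\mathrm{KL}(P_{i\mid<i}\|Q_i)$, which comes from the chain rule and convexity.

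### A.2 Proof of Proposition 2.1

The vertex $V_{t-1}$ depends only on private coins and data at smaller depths. Hence $D_{V_{t-1}}$ has law $\nu$. This gives $u=r\kappa$ and
$$
\delta=r\,\nu(S=\emptyset)\le r\exp(-N2^{-m-n}).
$$
Given the inputs and the past, each message is uniform on at least $(|S|+1)/2$ values. Since $H(M)\le r\log N$,
$$
h=H(M)-H(M\mid X,Y)\le r\,\mathbb E_\nu\log\frac{2N}{|S|+1}.
$$
The binomial distribution satisfies $\mathbb E[(|S|+1)^{-1}\mid K]\le2^K/(N+1)$. Jensen's inequality, conditional on $K$, gives $h\le r(\kappa+1)$. ∎

### A.3 Proof of Lemma 2.3

For $a>0$, a union bound and a geometric sum give
$$
\mathbb P(\varphi_q\ge a)
\le\sum_{j:q(j)>0}\ \sum_{k\ge a-\log(nq(j))}\frac{2^{-k}}n
\le\sum_j2^{1-a}q(j)=2^{1-a}.
$$
Thus $\mathbb E\,2^{\varphi_q/2}\le1+\int_1^\infty2s^{-2}\,ds=3$. Jensen's inequality gives $\mathbb E\varphi_q\le2\log3\le4$. ∎

### A.4 Proof of Lemma 2.4

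Let $O_w$ indicate that $w$ is open, and put $p_w(z)=\mathbb P(O_w=1\mid z)$. Let $T_w$ be the first prefix of the realized transcript with $p_w\ge\theta$, or the full transcript if there is none. Write $F_w=\{p_w(T_w)\ge\theta\}$, so that
$$
\{w\in\mathcal A\}=F_w\cap\{O_w=1\}.
$$

*Step 1 (The cost of exposure).* Let $\mathbf K$ collect all the $K_v$. Given $\mathbf K$, the variables $O_w$ are independent with means $2^{-K_{w^-}}$. By (F1) and data processing,
$$
h\ge\sum_wI(T_w;O_w\mid\mathbf K).
$$
Put $\tilde p=\mathbb P(O_w=1\mid T_w,\mathbf K)$. Apply (F2) on $F_w$, and nonnegativity of relative entropy elsewhere, to obtain
$$
I(T_w;O_w\mid\mathbf K)\ge\mathbb E\Bigl[\mathbf 1_{F_w}\,\tilde p\,\bigl(K_{w^-}+\log(\tilde p/e)\bigr)\Bigr].
$$
Since $\mathbb E[\tilde p\mid T_w]=p_w(T_w)$, convexity gives
$$
\mathbb E[\mathbf 1_{F_w}\tilde p\log\tilde p]
\ge\mathbb E[\mathbf 1_{F_w}p_w(T_w)\log p_w(T_w)]
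\ge\mathbb P(w\in\mathcal A)\log\theta.
$$
Also $\mathbb E[\mathbf 1_{F_w}\tilde p\,(K_{w^-}-\log e)]=\mathbb E[\mathbf 1_{\{w\in\mathcal A\}}(K_{w^-}-\log e)]$. Summing over $w$ proves the first part of (2). The second follows because $\log(e/\theta)\le4\log m\le m/2$ for $m\ge64$.

*Step 2 (Freshness).* Fix an internal non-root vertex $w$. By symmetry, suppose that Alice holds $D_w$. Then $O_w$ is determined by Bob's input. Define
$$
d(z)=\mathrm{KL}\bigl(\mathcal L(D_w\mid z)\,\|\,\nu\bigr),\qquad
\iota(z)=I(D_w;\text{next bit}\mid z).
$$
When Bob speaks, $d$ is unchanged, $\iota=0$, and $p_w$ has zero expected increment. When Alice speaks, $p_w$ is unchanged and $d$ has expected increment $\iota(z)\ge0$. In both cases, $p_wd$ has expected increment $p_w(z)\iota(z)$.

Initially $d=0$, and $p_w<\theta$ strictly before $T_w$. Summing the increments and using the chain rule gives
$$
\mathbb E[p_w(T_w)d(T_w)]
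=\mathbb E\sum_{z\text{ strictly before }T_w}p_w(z)\iota(z)
\le\theta\,I(\Pi;D_w).
$$
Given $T_w$, the event $w\in\mathcal A$ depends only on Bob's input, so it is independent of $D_w$. Its conditional probability is at most $p_w(T_w)$. Convexity of relative entropy now yields
$$
\mathbb P(w\in\mathcal A)\,\mathrm{KL}(\nu_w\|\nu)\le\mathbb E[p_w(T_w)d(T_w)].
$$
Sum over $w$ and apply (F1) to obtain (3).

*Step 3 (The output path).* The transcript determines $V_t$. If $V_t$ is open but not exposed, its probability of being open given the full transcript is below $\theta$. This event therefore has probability at most $\theta$. Adding the expected number of non-open vertices proves (4). ∎

### A.5 Proof of Theorem 2.5

By Proposition 2.2, assume that the protocol is deterministic. For an internal vertex $v$ of depth $t-1$, let $q_v$ be the law of $M_t$ given $V_{t-1}=v$. Choose it arbitrarily if that event is null. Put $\Phi_v=\varphi_{q_v}(D_v)\in[0,3m]$.

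If $V_t$ is open, the definition of $\Phi$ gives
$$
-\log q_{V_{t-1}}(M_t)\ge K_{V_{t-1}}+\log n-\Phi_{V_{t-1}}.
$$
Otherwise the left side is still nonnegative, and so is at least $K_{V_{t-1}}+\log n-3m$. The chain rule for $H(M)$ gives
$$
h\ge H(M)\ge u+r\log n-3m\delta-\mathbb E\sum_{t=0}^{r-1}\Phi_{V_t}. \tag{6}
$$
We split the last sum into the root, the exposed vertices and the remaining vertices. By Lemma 2.3, the root contributes at most $4$. By (4), the remaining vertices contribute at most $3m(\delta+r\theta)$.

For an internal non-root vertex, (F3) and Lemma 2.3 give
$$
\mathbb E_{\nu_w}\varphi_{q_w}\le2\,\mathrm{KL}(\nu_w\|\nu)+4.
$$
Since $\Phi_w\ge0$, we may sum over all exposed internal vertices, including those off the path. By (2) and (3), their contribution is at most $2\theta h+8h/m$. Altogether,
$$
\mathbb E\sum_{t=0}^{r-1}\Phi_{V_t}
\le4+3m\delta+\frac{3r}{m^2}+\frac{2h}{m^3}+\frac{8h}m
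\le5r+3m\delta+\frac{9h}m.
$$
Substitution into (6) proves (5). ∎

### A.6 Proof of Theorem 2.6

**Part 1.** We use the exponential-race construction of [11, 12]. Consider a round $t$ in which Alice speaks, and let $G$ consist of the original public coins and earlier messages. Let $P$ and $Q$ be the laws of her message given $(X,G)$ and $(Y,G)$, respectively. Put
$$
I_t=\mathbb E\log\frac{P(M_t)}{Q(M_t)}.
$$
Define $I_t$ symmetrically for Bob's rounds. The chain rule gives $\sum_tI_t\le I$.

Publicly draw fresh independent standard exponential variables $E_j$. Alice sends the $j$ minimizing $E_j/P(j)$. This message has law $P$, so the simulation is exact. The minimum $\tau$ is standard exponential and independent of the message. Given both, each other $E_i$ equals $\tau P(i)$ plus a standard exponential variable.

Let $J$ be the rank of the message when the values $E_i/Q(i)$ are sorted increasingly. Given the inputs, $G$, $\tau$ and $M_t=j$, an index $i\ne j$ precedes $j$ with probability at most $\tau P(j)Q(i)/Q(j)$. Hence
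$$
\mathbb E[J\mid X,Y,G,M_t]\le1+\frac{P(M_t)}{Q(M_t)}.
$$
Two applications of Jensen's inequality give
$$
\mathbb E\log J\le I_t+\mathbb E\log\Bigl(1+\frac{Q(M_t)}{P(M_t)}\Bigr)\le I_t+1.
$$
Compare $J$ with the law on positive integers proportional to $j^{-s}$, where $s=1+1/(I_t+1)$. Its normalizing sum is at most $I_t+2$, so
$$
H(J)\le I_t+2+\log(I_t+2).
$$
The receiver can recover the message from $J$, his input, the past and the public coins. Thus this round costs at most $H(J)$. Summing and using concavity bounds the total by
$$
I+r\log(I/r+2)+2r\le I+r\log(I/r)+3r.
$$

**Part 2.** Take $m=n=\lfloor2I/(3r)\rfloor-1$. Then $n\ge64$ and $\kappa=(3n+1)/2$, and
$$
\frac I{2r}\le n\le\frac Ir,\qquad \frac Ir-\frac52\le\kappa\le\frac Ir-1.
$$
Choose $N$ with $\exp(-N2^{-2m})\le1/m$. By Proposition 2.1, $\pi^\star$ has cost at most $I$.

Consider a public-coin simulation with error at most $r/I\le1/m$. The random quantities defining $u$ and $\delta$ have ranges of length at most $rn$ and $r$. The simulation therefore has $u\ge r\kappa-r$ and $\delta\le2r/m$. If $h\le3mr$, then (5) gives
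$$
h\ge r(\kappa+\log n-1-5-27-12)=r(\kappa+\log n-45).
$$
The same conclusion is immediate if $h>3mr$. The bounds on $n$ and $\kappa$ now give $h\ge I+r\log(I/r)-49r$. ∎

## B Appendix to Section 3

### B.1 Proof of Theorem 3.1

*Step 1 (A second affine inequality).* First consider a deterministic protocol. Let $\mathcal P=\{V_1,\dots,V_r\}$, and put
$$
a_+=\mathbb E|\mathcal A\setminus\mathcal P|,\qquad
a_-=\mathbb E|\mathcal P\setminus\mathcal A|,\qquad
\Delta=r\kappa-u.
$$
In the sum in (2), vertices on the path contribute at least $u-2ma_--4r\log m$. Each other exposed vertex contributes at least $m/2$. Therefore
$$
a_+\le\frac2m\bigl(h-u+2ma_-+4r\log m\bigr). \tag{7}
$$
The variable $\kappa-K$ has mean zero under $\nu$ and absolute value at most $n/2$. Pinsker's inequality, Cauchy–Schwarz, (2) and (3) give
$$
\mathbb E\sum_{w\in\mathcal A\text{ internal}}(\kappa-K_w)
\le n\sum_w\mathbb P(w\in\mathcal A)\sqrt{\mathrm{KL}(\nu_w\|\nu)}
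\le n\sqrt{\frac{2h}m\,\theta h}\le\frac{2h}m.
$$
The root contributes zero to $\Delta$. Hence $\Delta$ is the expectation of the same sum over internal vertices of $\mathcal P$, and
$$
\Delta\le\frac{2h}m+\frac n2(a_++a_-).
$$
Combining this with (4) and (7) yields
$$
\Delta\le\frac{2h}m+\frac nm\bigl(h-u+4r\log m\bigr)+3n(\delta+r\theta). \tag{8}
$$
By Proposition 2.2, (8) holds for public-coin protocols.

*Step 2 (Substitution).* The success assumption gives $\delta\le r/m$. We may assume $h\le r(\kappa+\log n)\le3mr$, since otherwise there is nothing to prove. Then $h-u\le\Delta+r\log n$.

Our parameters satisfy $n/m\le1/\log n\le1/6$ and $\log m\le2\log n$. Thus (8) gives
$$
(1-n/m)\Delta\le6r+9r+r,
$$
so $\Delta\le20r$. Finally, (5) gives
$$
h\ge r(\kappa+\log n-20-5-27-6)=r(\kappa+\log n-58).\qquad∎
$$

### B.2 Proof of Theorem 3.2

Fix $n=2^{62}$ and $m=n\log n$. Let $r$ be sufficiently large and put $b=\lceil\sqrt r\rceil$. Asymptotic notation below refers to $r\to\infty$ and is uniform in $N$.

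*Step 1 (The distribution).* Add the following independent uniform data to the open-path inputs.

- For each depth-$r$ vertex $v$, Alice receives $\alpha_v\in[2^b]$ and Bob receives $\beta_v\in[2^b]$.
- For each triple $\ell=(v,a,a')$ with $v$ of depth $r$ and $a,a'\in[2^b]$, Alice receives a label $\xi_\ell\in\{0,1\}^N$ and Bob receives a label $\zeta_\ell\in\{0,1\}^N$.

Call the resulting inputs $X,Y$ *expanded*. A player *approves* $v$ if all vertices on its path whose status that player holds are open. The two sets are
$$
\begin{aligned}
A&=\{(\ell,i,\xi_\ell(i)):\ell=(v,\alpha_v,a'),\ \text{Alice approves }v,\ a'\in[2^b],\ i\in[N]\},\\
B&=\{(\ell,i,1-\zeta_\ell(i)):\ell=(v,a,\beta_v),\ \text{Bob approves }v,\ a\in[2^b],\ i\in[N]\}.
\end{aligned}
$$
They are independent. With $\mathcal T=\{(v,\alpha_v,\beta_v):\text{both approve }v\}$, we have
$$
A\cap B\ne\emptyset\quad\Longleftrightarrow\quad\xi_{\mathcal T}\ne\zeta_{\mathcal T}. \tag{9}
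$$
Put $\eta=r\exp(-N2^{-m-n})+2^{-N}$. For fixed $r$, the total bit length of the expanded inputs is polynomial in $N$. Choose $N$ so large that $\eta$ times this length is at most $1$, and $\eta\le1/(2m)$.

*Step 2 (The private-coin protocol).* The players run $\pi^\star$ to reach a vertex $v$. Each says whether they approve it, and they exchange $\alpha_v,\beta_v$. They then exchange the corresponding labels one position at a time, stopping at the first difference. This uses at most four bits in expectation.

If both approve $v$ and the labels differ, they announce an intersection. Otherwise they exchange their expanded inputs and compute the answer. This fallback has probability at most $\eta$. In particular, $\mathbb P(A\cap B=\emptyset)\le\eta$. The protocol never errs, and its cost is at most
$$
r(\kappa+1)+2b+7\le r(\kappa+2).
$$
Given only $A$ and $B$, the players privately sample expanded inputs conditional on their own sets. By data processing, this does not increase the cost. A player whose set is outside its marginal support announces this at the outset, and the sets are then exchanged. This adds no cost under our distribution.

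*Step 3 (Certifying an intersection flags an open path).* Consider a zero-error public-coin protocol. There are finitely many inputs, so almost every value of its coins gives a protocol correct on all of them. Fix such a value without increasing the cost. Regard the result as a deterministic protocol on expanded inputs, with cost $h=H(\Pi)$. We will show that $h\ge r(\kappa+3)$, and may assume $h\le3mr$.

Put $\gamma=1/(6m^2r)$. At a final transcript $z$, Alice *flags* $v$ if the realized value of $\alpha_v$ has conditional probability at least $\gamma$ given $z$. Define Bob's flags in the same way using $\beta_v$. We claim that
$$
\mathbb P(A\cap B\ne\emptyset\text{ and no vertex approved by both is flagged})\le\gamma h\le\frac1{2m}. \tag{10}
$$

Let $X^\circ,Y^\circ$ be the expanded inputs without their labels. These determine $\mathcal T$. Fix values $z,x^\circ,y^\circ$ of positive joint probability. For a set $T$ of triples, let $d_A(T)$ be the relative entropy of $\mathcal L(\xi_T\mid z,x^\circ)$ from the uniform law. Define $d_B(T)$ using $\mathcal L(\zeta_T\mid z,y^\circ)$.

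If $z$ announces an intersection, the conditional supports of $\xi_{\mathcal T}$ and $\zeta_{\mathcal T}$ are disjoint. Otherwise, by (9), the product set reaching $z$ would contain an input with disjoint sets. One of these supports occupies at most half of its ambient space. Hence
$$
d_A(\mathcal T)+d_B(\mathcal T)\ge1. \tag{11}
$$
Let $\mathcal T_A$ consist of the triples in $\mathcal T$ whose vertex Bob does not flag. Define $\mathcal T_B$ using Alice's flags. Given $(z,x^\circ)$, Bob's input has its conditional law given $z$ alone. Each fixed triple therefore belongs to $\mathcal T_A$ with probability at most $\gamma$. Applying (F4) and averaging gives
$$
\mathbb E\,d_A(\mathcal T_A)\le\gamma\,I(\Pi;\xi\mid X^\circ)\le\gamma\,I(\Pi;X).
$$
Likewise, $\mathbb E\,d_B(\mathcal T_B)\le\gamma I(\Pi;Y)$. By (F1), the sum is at most $\gamma h$. On the event in (10), we have $\mathcal T_A=\mathcal T_B=\mathcal T$. Thus (11) and Markov's inequality prove (10).

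*Step 4 (There are few flags).* Let $\omega_v(z)$ be the probability that Alice flags $v$ given $z$. It is either zero or at least $\gamma$. At most $1/\gamma$ values of $\alpha_v$ cause a flag, and their total prior probability is at most $2^{-b}/\gamma$. By (F2),
$$
\mathrm{KL}\bigl(\mathcal L(\alpha_v\mid z)\,\|\,\mathrm{Unif}\bigr)
\ge\omega_v(z)\bigl(b-\log(e/\gamma^2)\bigr)\ge\frac b2\,\omega_v(z)
$$
for large $r$. The same holds for Bob. Averaging, summing over $v$ and using (F1), the expected total number of flags is at most $2h/b$.

*Step 5 (Recovering a path).* Extend the protocol as follows. Each player announces the set of vertices that they both flag and approve. The other player replies with one approval bit per listed vertex. They output the first listed vertex approved by both, or an arbitrary path if there is none.

Given $z$, a vertex enters Alice's list with some probability $p\le\omega_v(z)$. The function $p\log(e/p)$ bounds the binary entropy and is increasing on $[0,1]$. The membership indicator therefore has entropy at most $\omega_v(z)\log(e/\gamma)$. The same applies to Bob. By subadditivity, the lists and replies add entropy at most
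$$
\frac{2h}b\bigl(\log(e/\gamma)+1\bigr)=O(\sqrt r\log r).
$$
By Step 2 and (10), the output is an open path with probability at least $1-\eta-1/(2m)\ge1-1/m$.

Finally, treat $\alpha,\beta,\xi,\zeta$ as public coins. They are independent of the tree data, and conditioning on them cannot increase transcript entropy. We obtain a public-coin protocol to which Theorem 3.1 applies. Therefore
$$
h+O(\sqrt r\log r)\ge r(\kappa+4),
$$
and $h\ge r(\kappa+3)$ for large $r$. The theorem follows with $I=r(\kappa+2)$ and $c=1/(\kappa+2)$. ∎

### B.3 Proof of Proposition 3.3

Let $n\ge2$. Choose $K$ uniformly from $[n]$ and give Alice a uniform string $X$ of length $K$. Bob's index $Y$ equals $1$ with probability $1-1/n$ and is otherwise uniform on $[K]$. The function is the bit $X_Y$, defined when $Y\le K$. Put $I=\mathbb EK=(n+1)/2$, and note that $H(Y)\le1+(\log n)/n\le2$.

With private coins, Alice pads $X$ to length $n$ with uniform bits and sends the result. This message has mutual information $I$ with $X$ and is independent of $Y$ given $X$. Its cost is therefore at most $I$.

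For a public-coin protocol, fix the coins without increasing the cost or introducing errors. Two strings producing the same message must agree at every common position, since Bob could hold that index. The message $\Pi$ therefore determines an $n$-bit string $M$ extending $X$.

Let $S$ be the set of all $n$-bit extensions of $X$. Then $\mathbb P(K=k,\ j\in S)=2^{-k}/n$ for $k\in[n]$. Apply Lemma 2.3 with $q$ equal to the law of $M$. Since $M\in S$, it gives $H(M)\ge I+\log n-4$. The cost is consequently
$$
H(\Pi\mid Y)\ge H(M)-H(Y)\ge I+\log I-6.\qquad∎
$$
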